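# High-Temperature Collapse of Reflected Replica Exchange Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected replica exchange stochastic gradient Langevin dynamics (r2SGLD) (Zheng et al., 2024) keeps a hot chain inside a bounded domain by mirroring it at the nearest boundary point. We ask what the algorithm samples when that chain is made very hot. The underlying diffusion suggests that the hot chain becomes uniform on the domain. This is true on a box, but false on every smooth strongly convex body of dimension at least two. We determine the asymptotic law on every strongly convex body. It is a mixture of uniform laws on double normals, the chords perpendicular to the boundary at both ends, with weights given by the gradient flow of the width function. For a generic smooth body the limit lives on finitely many segments. Swaps pass this collapse to the output. On an ellipsoid with a unique shortest axis, r2SGLD samples the Gibbs measure restricted to that axis, even as the learning rate tends to zero.

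## 1. Introduction

Replica exchange couples a cold chain to a hot one that crosses energy barriers easily. It accelerates Langevin diffusions (Chen et al., 2019; Dong & Tong, 2022) and can be run with stochastic gradients (Deng et al., 2020). In unbounded space, a very hot chain drifts into the tails. Zheng et al. (2024) therefore confine both chains to a bounded domain $\Omega$, reflecting an escaped iterate in the tangent plane at its nearest boundary point. They report that reflection permits much larger learning rates.

Confinement seems to remove any reason to limit the hot temperature $\tau_2$, since the hot Gibbs measure tends to the uniform law on $\Omega$ as $\tau_2\to\infty$. Does the algorithm behave in the same way? Its hot increments have size $\sigma=\sqrt{2\eta\tau_2}$, where $\eta$ is the learning rate. The question is thus where repeated reflection takes a distant random point.

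Existing analyses of this reflection rule concern small increments. Bossy et al. (2004) prove weak order one and restart after a very large increment. Leimkuhler et al. (2023) obtain order one for ergodic averages using bounded increments. Guarantees for projected schemes also require small steps (Bubeck et al., 2018; Tu et al., 2026). Recent bounds for tempering assume that each component chain preserves its Gibbs measure (Son, 2026; Rudzis, 2026). Kroupa et al. (2025) observe transient bunching under a different inexact reflection, whose stationary law remains uniform.

The closest work on the iteration itself is by Motzkin & Schoenberg (1954), who proved that it enters a convex body after finitely many steps. Ekanayake et al. (2023) study termination for facet reflections. To our knowledge, the law of the terminal point has not been determined.

Our starting point is that repeated reflection is the Peaceman–Rachford scheme (Lions & Mercier, 1979) for the gradient flow of the width of $\Omega$. Outer billiards have an analogous Hamiltonian approximation at infinity (Albers et al., 2025). Convergence of the rescaled scheme locates the orbit only up to an error $o(\sigma)$. We need an error $o(1)$ after a number of reflections of order $\sigma$. Our contributions are as follows.

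(1) On every strongly convex body, we find the terminal point up to $o(1)$ and deduce its asymptotic law (Theorem 3.3). Corners and degenerate double normals are allowed.

(2) On centrally symmetric bodies, with no regularity assumption, we prove collapse onto double normals whenever the flow selects a local minimum of the width (Theorem 3.5).

(3) On every convex body, we show that r2SGLD targets a Gibbs measure in which the law of the terminal point replaces Lebesgue measure (Theorem 3.6).

**Remark 1.1.** Zheng et al. (2024) do not specify what happens when one reflection is insufficient. We repeat the reflection that their text describes. Our results concern this rule on convex domains at large $\sigma$, and make no claim about their code or experiments.

## 2. Methodology

This section introduces the reflection operator, the flow that governs it, and the algorithm. Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is compact and convex, has diameter $D$, and contains the ball $B(0,r)$ for some $r>0$. We write $\mathcal W_1$ for the 1-Wasserstein distance.

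### 2.1 The Reflection Operator

Let $P$ be the nearest-point projection onto $\Omega$. One reflection and the full reflection step are
$$Jx=2Px-x,\qquad \mathcal R(x)=\lim_{n\to\infty}J^nx .$$
The support function and the width function are
$$h(p)=\max_{q\in\Omega}\langle p,q\rangle,\qquad w(p)=h(p)+h(-p).$$
Let $w_0>0$ be the minimum of $w$ on the unit sphere. A segment $[b,a]\subset\Omega$ is a *double normal* with unit direction $u$ if $a-b=w(u)u$. Equivalently, it is parallel to $u$, and $u$ and $-u$ are outer normals at $a$ and $b$. Put $\Lambda(s)=\operatorname{dist}(s,2\mathbb Z)\in[0,1]$.

**Lemma 2.1.**

(a) *The limit $\mathcal R(x)$ exists and lies in $\Omega$. Both $J$ and $\mathcal R$ are 1-Lipschitz, and $\mathcal R\circ J=\mathcal R$.*

(b) *If $|x|\ge2D$, then $\operatorname{dist}(x,\Omega)\ge|x|/2$ and $|Jx|\le|x|-r$.*

(c) *If $[b,a]$ is a double normal, then $\mathcal R(a+s(a-b))=a-\Lambda(s)(a-b)$ for all $s\in\mathbb R$.*

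### 2.2 The Width Flow

The subgradient flow of a finite convex function exists and is unique from every initial point (Brezis, 1973). Let $v_z$ solve
$$\dot v\in-\partial w(v),\qquad v(0)=z, \tag{1}$$
where $\partial w(v)=\{\zeta\in\Omega-\Omega:\langle\zeta,v\rangle=w(v)\}$. Write $u_z=v_z/|v_z|$ for its direction. Since $\frac{d}{ds}|v_z|=-w(u_z)$, the flow reaches the origin at a finite time $T(z)$, and
$$w_0\,(T(z)-s)\le|v_z(s)|\le D\,(T(z)-s),\qquad 0\le s\le T(z). \tag{2}$$
By uniqueness, $v_{\sigma z}(s)=\sigma v_z(s/\sigma)$ and $T(\sigma z)=\sigma T(z)$. For $z\ne0$ and $\sigma>D$, define the *terminal direction*
$$\omega_\sigma(z)=u_{\hat z}\big(T(\hat z)-1/\sigma\big),\qquad \hat z=z/|z|.$$

### 2.3 The Algorithm

We consider Algorithm 1 of Zheng et al. (2024) with exact gradients and energies, for $U\in C^1(\Omega)$. Each iteration first updates
$$\beta^{(i)}\leftarrow\mathcal R\big(\beta^{(i)}-\eta\nabla U(\beta^{(i)})+\sqrt{2\eta\tau_i}\,\xi^{(i)}\big),\qquad i=1,2,$$
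with independent standard Gaussian vectors $\xi^{(i)}$. It then swaps the two states with probability
$$1\wedge\exp\big[(\tau_1^{-1}-\tau_2^{-1})\big(U(\beta^{(1)})-U(\beta^{(2)})\big)\big].$$
The output is $\beta^{(1)}$. The pair is a Feller chain on a compact set, so it has a stationary law. We call
$$\nu_\sigma=\operatorname{Law}\big(\mathcal R(\sigma\xi)\big),\qquad \xi\sim N(0,I_d),$$
the *hot law*.

## 3. Theoretical Analysis

We first compare reflection with the width flow. We then identify the hot law and transfer the result to the cold chain. All proofs are in the appendices. The following assumption is used only where stated.

**Assumption A (strong convexity).** There is $M>0$ such that, whenever $a$ maximizes $\langle p,\cdot\rangle$ on $\Omega$,
$$\langle p,a-q\rangle\ge\frac{|p|}{2M}|a-q|^2\qquad\text{for all }q\in\Omega .$$

This says that every supporting half-space can be replaced by a supporting ball of radius $M$. It holds if $\partial\Omega$ is $C^2$ with positive definite second fundamental form.

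Under Assumption A, each $p\neq0$ has a unique maximizer $a(p)$ and minimizer $b(p)$ of $\langle p,\cdot\rangle$, and $\nabla w=a-b$. The gradient of $w$ on the sphere is
$$\nabla_Sw(u)=a(u)-b(u)-w(u)u.$$
Hence the double normals are the chords $[b(u),a(u)]$ with $u$ in the critical set $\mathcal C=\{\nabla_Sw=0\}$. For any unit vector $u$, let $\lambda_u$ be the uniform probability measure on $[b(u),a(u)]$.

### 3.1 Comparison with the Flow

For an orbit $x_n=J^nx$, put $p_n=(-1)^n(x_n-Px_n)$. Choose a maximizer $a_n$ and a minimizer $b_n$ of $\langle p_n,\cdot\rangle$ on $\Omega$, taking $a_n=Px_n$ for even $n$ and $b_n=Px_n$ for odd $n$. The identity $x_{n+1}=2Px_n-x_n$ becomes
$$p_{n+1}=p_n-c_n,\qquad c_n=\begin{cases}a_n-b_{n+1},&n\text{ even},\\ a_{n+1}-b_n,&n\text{ odd}.\end{cases} \tag{3}$$
This is the Peaceman–Rachford scheme for (1) with unit step. The next lemma adapts to it the method of Nochetto et al. (2000) for the implicit Euler scheme.

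**Lemma 3.1.** *Let $v$ be any solution of (1), and put $E_n=|p_n-v(n)|^2+\frac12|a_n-b_n|^2$. Then*
$$E_{n+1}-E_n\le\frac{(-1)^n}{2}\big(|a_{n+1}-a_n|^2-|b_{n+1}-b_n|^2\big).$$
*If $\Omega=-\Omega$, it follows that $|p_n-v(n)|^2\le|p_0-v(0)|^2+D^2/2$ for all $n$.*

Extinction profiles of homogeneous gradient flows are known to be critical points of a Rayleigh quotient (Bungert & Burger, 2020). We need the following elementary version.

**Lemma 3.2.** *Suppose Assumption A holds, and fix $z\ne0$ with $T=T(z)$. As $s\uparrow T$, the width $w(u_z(s))$ decreases to a limit $w_\infty$, and*
$$\nabla_Sw(u_z(s))\to0,\qquad |v_z(s)|/(T-s)\to w_\infty .$$
*Moreover, $u_z(T-\rho/\sigma)-\omega_\sigma(z)\to0$ as $\sigma\to\infty$, locally uniformly in $\rho\in(0,\infty)$.*

### 3.2 Convergence of the Hot Law

Our main result is the following.

**Theorem 3.3.** *Suppose Assumption A holds, and let $\sigma\to\infty$.*

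(a) *For every $z\ne0$, the direction $\omega=\omega_\sigma(z)$ satisfies $\operatorname{dist}(\omega,\mathcal C)\to0$, and*
$$\mathcal R\big(\sigma z+a(z)\big)=a(\omega)-\Lambda\big(\sigma T(z)\big)\big(a(\omega)-b(\omega)\big)+o(1).$$

(b) *If $Z$ is any random vector with a density, then, uniformly for $y$ in bounded sets,*
$$\mathcal W_1\Big(\operatorname{Law}\big(\mathcal R(y+\sigma Z)\big),\ \mathbb E\,\lambda_{\omega_\sigma(Z)}\Big)\longrightarrow0 .$$

**Corollary 3.4.** *Suppose Assumption A holds.*

(a) *Every limit point of $\nu_\sigma$ as $\sigma\to\infty$ is a mixture of uniform laws on double normals.*

(b) *If $\mathcal C$ is finite, then $\nu_\sigma\to\sum_{u\in\mathcal C}m_u\lambda_u$. Here $m_u$ is the normalized spherical measure of the basin of $u$ under the flow of $-\nabla_Sw$. If $w$ is a smooth Morse function on the sphere, then $m_u>0$ exactly at its local minima.*

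(c) *If $\partial\Omega$ is $C^1$, then the uniform law on $\Omega$ is not a limit point of $\nu_\sigma$.*

The Morse condition is open and dense among smooth bodies of positive curvature, since $w$ can be perturbed by any small smooth even function. These bodies are dense in the Hausdorff metric. Thus every convex body, including a box, is arbitrarily close to one whose hot law collapses onto finitely many segments.

### 3.3 Centrally Symmetric Domains

With central symmetry we can also treat flat faces and vanishing curvature. Let $\mathcal N_u$ be the union of the double normals parallel to $u$.

**Theorem 3.5.** *Let $\Omega=-\Omega$ and $z\ne0$. Suppose that $u_z(s)\to u$ as $s\uparrow T(z)$, where $u$ is a local minimizer of $w$ on the sphere. Then, uniformly for $y$ in bounded sets,*
$$\operatorname{dist}\big(\mathcal R(y+\sigma z),\mathcal N_u\big)\to0\qquad(\sigma\to\infty).$$

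### 3.4 The Output of the Cold Chain

For a probability measure $\nu$ on $\Omega$, let $\nu^U$ be the probability measure proportional to $e^{-U/\tau_1}\nu$. The intended target corresponds to uniform $\nu$.

**Theorem 3.6.** *Let $0<\eta\le1$, $\tau_2\ge\tau_1$ and $\sigma=\sqrt{2\eta\tau_2}$. Let $\mu$ be the law of $\beta^{(1)}$ under any stationary law of the algorithm. Then*
$$\mathcal W_1(\mu,\nu_\sigma^U)\le C\big(\sqrt\eta+\sigma^{-1}\big),$$
*where $C$ depends only on $\Omega$, $U$ and $\tau_1$.*

The map $\nu\mapsto\nu^U$ and its inverse are weakly continuous. So when $\eta\to0$ and $\eta\tau_2\to\infty$, the algorithm is consistent if and only if the hot law becomes uniform. By Corollary 3.4(c), it is inconsistent in this regime for every potential on every smooth strongly convex body.

## 4. Examples

### 4.1 Ellipsoids

**Proposition 4.1.** *Let $\Omega=\{x:\sum_i x_i^2/L_i^2\le1\}$ with $L_1<L_2\le\dots\le L_d$. Then $\nu_\sigma$ converges to the uniform law on $[-L_1e_1,L_1e_1]$. Moreover, for $i\ge2$ and every $x$ with $x_1\ne0$,*
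$$|\mathcal R(x)_i|\le|x_i|\left(\frac{L_1^2+L_i^2}{L_1|x_1|}\right)^{L_i^2/L_1^2}.$$

The collapse is therefore fast. If $L_2=2L_1$, the distance from the axis is $O(\sigma^{-3})$ in probability. By Theorem 3.6, the output converges to the law on this axis with density proportional to $e^{-U(te_1)/\tau_1}$. A mode away from the axis is missed, however deep it is.

### 4.2 Norm Balls and Polygons

**Proposition 4.2.** *On the unit $\ell_p$ ball, the hot law behaves as follows as $\sigma\to\infty$.*

| Exponent | Behavior of $\nu_\sigma$ |
|---|---|
| $p=1$ | Concentrates on $\Omega\cap[-2/d,2/d]^d$, whose share of the volume is exponentially small in $d$ |
| $1<p<2$ | Concentrates on the $2^{d-1}$ main diagonals |
| $p=2$ | Converges to the density proportional to $\lvert x\rvert^{1-d}$ |
| $2<p<\infty$ | Concentrates on the $d$ coordinate axes |
| $p=\infty$ | Converges to the uniform law, as on every box |

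**Proposition 4.3.** *Let $\Omega$ be a regular $2m$-gon centered at the origin, and let $Q_1,\dots,Q_m$ be the rectangles spanned by its pairs of opposite sides. Then $\nu_\sigma\to\frac1m\sum_j\operatorname{Unif}(Q_j)$.*

On a regular octagon, the limiting density at the center is four times the density near the midpoint of a side.

## 5. Conclusion and Discussion

Reflection keeps a very hot chain bounded, but on a generic smooth strongly convex domain it also confines the chain to finitely many chords. The swap rule treats the hot state as nearly uniform, so the output inherits the collapse. Boxes, including the coordinate bounds that Zheng et al. (2024) use for neural networks, are unaffected. On other domains, one can instead continue the increment along a billiard trajectory, which preserves the uniform law at every step size (Gryazina & Polyak, 2014).

We have not classified all convex bodies with a uniform hot limit. Theorem 3.5 locates the support of the limit without determining its law, and non-convex domains remain open.

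---

# Supplementary Materials

## A. Reflection and the Width Flow

**Proof of Lemma 2.1.** Since $x-Px$ is an outer normal at $Px$,
$$|Jx-Jx'|^2=|x-x'|^2-4\big\langle Px-Px',(x-Px)-(x'-Px')\big\rangle\le|x-x'|^2 .$$
Also,
$$|Jx|^2=|x|^2-4h(x-Px)\le|x|^2-4r\operatorname{dist}(x,\Omega).$$
Thus the distances $\operatorname{dist}(J^nx,\Omega)=\frac12|J^{n+1}x-J^nx|$ are summable, which proves (a). If $|x|\ge2D$, then $\operatorname{dist}(x,\Omega)\ge|x|-D\ge|x|/2$. Hence $|Jx|^2\le|x|^2-2r|x|\le(|x|-r)^2$, which proves (b).

On the line of a double normal, $P$ is the projection onto the segment. In the coordinate $s$ of (c), $J$ fixes $[-1,0]$, sends $s>0$ to $-s$, and sends $s<-1$ to $-2-s$. These maps preserve $\Lambda$, and $\Lambda(s)=-s$ on $[-1,0]$. This proves (c). ∎

**Proof of Lemma 3.1.** For $s\in[n,n+1]$, put $p(s)=p_n-(s-n)c_n$ and $\zeta=-\dot v$. Both $c_n$ and $\zeta$ lie in $\Omega-\Omega$, whose support function is $w$, and $\langle\zeta,v\rangle=w(v)$. Therefore, almost everywhere,
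$$\frac d{ds}|p-v|^2=2\langle p-v,\zeta-c_n\rangle\le2\big(w(p)-\langle p,c_n\rangle\big).$$
The right side is convex in $s$, so its integral is at most the average of its endpoint values. With $G_n=a_n-b_n$, this gives
$$|p_{n+1}-v(n+1)|^2-|p_n-v(n)|^2\le\langle p_n,G_n-c_n\rangle+\langle p_{n+1},G_{n+1}-c_n\rangle. \tag{4}$$
By (3),
$$(G_n-c_n,\ G_{n+1}-c_n)=\begin{cases}(b_{n+1}-b_n,\ a_{n+1}-a_n),&n\text{ even},\\ (a_n-a_{n+1},\ b_n-b_{n+1}),&n\text{ odd}.\end{cases}$$
In both cases, extremality gives $\langle p_{n+1},G_n-c_n\rangle\le0$ and $\langle p_n,G_{n+1}-c_n\rangle\le0$. Subtracting these two quantities bounds the right side of (4) by
$$\langle c_n,G_n-G_{n+1}\rangle=\tfrac12\big(|G_n|^2-|G_{n+1}|^2+|G_{n+1}-c_n|^2-|G_n-c_n|^2\big).$$
This is the first claim. If $\Omega=-\Omega$, we may choose $b_n=-a_n$. Then $E_n$ is non-increasing, which gives the second claim. ∎

Under Assumption A we will use two Lipschitz estimates:
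$$|a(p)-a(p')|\le\frac{2M}{|p|}|p-p'|,\qquad |Px-Px'|\le\frac{2M}{\operatorname{dist}(x,\Omega)}|x-x'|. \tag{5}$$
For the first, add $\langle p',a(p')-a(p)\rangle\ge0$ to Assumption A with $q=a(p')$, and apply Cauchy–Schwarz. The argument allows $p'=0$ with any $a(p')\in\Omega$, and it applies equally to $b$. For the second, take $p=x-Px$ and $p'=x'-Px'$, and use that $I-P$ is 1-Lipschitz.

**Proof of Lemma 3.2.** Put $\theta(s)=\int_0^s|v_z|^{-1}$. By (2), $\theta(s)\to\infty$ as $s\uparrow T$. In this time variable,
$$\frac{du_z}{d\theta}=-\nabla_Sw(u_z).$$
So $w(u_z)$ decreases and $\int|\nabla_Sw(u_z)|^2\,d\theta<\infty$. The integrand is Lipschitz in $\theta$ by (5), and hence tends to zero. The limit of $|v_z(s)|/(T-s)$ follows from $|v_z(s)|=\int_s^Tw(u_z)$.

By scaling, $\omega_\sigma(z)=u_z(T-|z|/\sigma)$. By (2), the $\theta$-time between $T-\rho/\sigma$ and $T-|z|/\sigma$ is at most $|\log(\rho/|z|)|/w_0$. The speed $|\nabla_Sw|$ tends to zero on this interval, which proves the last claim. ∎

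## B. Convergence Analysis

**Proof of Theorem 3.3.** Fix $z\neq0$, and write $T=T(z)$, $v=v_{\sigma z}$ and $x_0=\sigma z+a(z)$. Lemma 3.2 gives $\operatorname{dist}(\omega_\sigma(z),\mathcal C)\to0$. Constants $C$ in this proof depend only on $\Omega$.

*Step 1: the orbit away from extinction.* Fix $0<s_0<T$, and let $n_0$ be the largest even integer at most $\sigma s_0$. We claim that
$$|p_{n_0}-v(n_0)|\to0 . \tag{6}$$
Put $\bar a(s)=a(v(s))$ and $\bar b(s)=b(v(s))$, so that $\dot v=\bar b-\bar a$. Define
$$A=\bar a+v,\qquad B=\bar b-v.$$
Then $PA=\bar a$ and $PB=\bar b$, so $JA=\bar a-v$ and $JB=\bar b+v$. For even $n\le n_0-2$, the one-step defects are
$$\delta_n=JA(n)-B(n+1)=\bar a(n)-\bar b(n+1)-\int_n^{n+1}(\bar a-\bar b),$$
$$\delta_n'=JB(n+1)-A(n+2)=\bar b(n+1)-\bar a(n+2)+\int_{n+1}^{n+2}(\bar a-\bar b).$$
Since $J=2P-I$,
$$J^2A(n)-A(n+2)=\delta_n'-\delta_n+2\big[P(B(n+1)+\delta_n)-PB(n+1)\big]. \tag{7}$$

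On $[0,\sigma s_0]$ we have $\operatorname{dist}(B,\Omega)=|v|\ge w_0\sigma(T-s_0)$. By (5), $\delta_n=O(\sigma^{-1})$ and the bracket in (7) is $O(\sigma^{-2})$, with constants depending on $s_0$. The sum of the norms of these $O(\sigma)$ brackets tends to zero.

The remaining term is a trapezoid error minus a midpoint error:
$$\delta_n'-\delta_n=\Big[\int_n^{n+2}\bar a-\bar a(n)-\bar a(n+2)\Big]-\Big[\int_n^{n+2}\bar b-2\bar b(n+1)\Big].$$
Each of $\bar a,\bar b$ has the form $\phi(s/\sigma)$, where $\phi$ is Lipschitz on $[0,s_0]$ and independent of $\sigma$. For either quadrature rule, the sum over $n$ of the norms of the errors is a seminorm in $\phi$. Integration by parts bounds it by $\int_0^{s_0}|\phi'|$, and it is $O(\sigma^{-1})$ when $\phi\in C^2$. Since $C^2$ is dense in $W^{1,1}$, it tends to zero for every Lipschitz $\phi$.

Thus the sum of the norms of (7) tends to zero. As $x_0=A(0)$ and $J^2$ is 1-Lipschitz, $|x_{n_0}-A(n_0)|\to0$. Applying $I-P$ gives (6).

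*Step 2: the orbit near extinction.* Fix a large $K$, and let $N$ be the largest even integer at most $\sigma T-K$. Let $n_1$ be the first $n\in[n_0,N]$ with $|x_n|<2D$, or $N$ if there is none. For $n_0\le n<n_1$, we have $|c_n|\le D$ and $|p_n|\ge|x_n|/2$. Lemma 3.1 and (5) give
$$E_{n+1}-E_n\le C|x_n|^{-2}.$$
The norm $|x_n|$ decreases by at least $r$ at each of these steps. Summing,
$$E_{n_1}\le E_{n_0}+\frac{C}{\max(|x_{n_1}|,2D)}. \tag{8}$$
By (6),
$$E_{n_0}\to\tfrac12|\nabla w(u_z(s_0))|^2\le D^2/2.$$
So $|p_{n_1}-v(n_1)|\le C$ for large $\sigma$, and (2) gives $|x_{n_1}|\ge|p_{n_1}|\ge w_0K-C$. For $K$ large enough this forces $n_1=N$, and the last term of (8) is at most $C/K$.

By (5), we also have
$$|a_N-b_N|\ge|\nabla w(v(N))|-C/K\ge w_\infty-C/K.$$
Inserting this in (8) yields
$$\limsup_{\sigma\to\infty}|p_N-v(N)|^2\le\tfrac12\big(|\nabla w(u_z(s_0))|^2-w_\infty^2\big)+C/K .$$
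The left side does not depend on $s_0$. On the sphere, $|\nabla w|^2=w^2+|\nabla_Sw|^2$, so the first term on the right vanishes as $s_0\uparrow T$ by Lemma 3.2. Since $x_N=p_N+a(p_N)$, another use of (5) gives
$$\limsup_{\sigma\to\infty}|x_N-A(N)|\le CK^{-1/2}. \tag{9}$$

*Step 3: the last reflections.* Put $\rho=\sigma T-N\in[K,K+2)$, and let $u^*$ be a point of $\mathcal C$ nearest to $\omega_\sigma(z)$. For fixed $K$, Lemma 3.2 gives $v(N)=\rho\,w(u^*)u^*+o(1)$. Hence
$$A(N)=a(u^*)+\rho\big(a(u^*)-b(u^*)\big)+o(1).$$
Since $N$ is even, $\Lambda(\rho)=\Lambda(\sigma T)$. Lemma 2.1 now gives
$$\mathcal R(A(N))=a(u^*)-\Lambda(\sigma T)\big(a(u^*)-b(u^*)\big)+o(1).$$
By (5), we may replace $u^*$ by $\omega_\sigma(z)$. We have $\mathcal R(x_0)=\mathcal R(x_N)$, so by (9) the error in (a) has upper limit at most $CK^{-1/2}$. Letting $K\to\infty$ proves (a).

*Step 4: random initial points.* Put $\Psi(z)=z+(a(z)-y)/\sigma$, so that $y+\sigma\Psi(Z)=\sigma Z+a(Z)$. We claim that the law of $\Psi(Z)$ tends to that of $Z$ in total variation, uniformly for bounded $y$.

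By approximation in $L^1$, we may assume that the density $f$ of $Z$ is continuous, with compact support away from the origin. The map $\Psi$ is injective because $a$ is monotone. By (5), it is Lipschitz near the support, where $\Psi\to\mathrm{id}$ and $\nabla\Psi\to I$ in $L^\infty$. By change of variables, the overlap of the two laws is
$$\int\min\big\{f(z),\,f(\Psi(z))\,|\det\nabla\Psi(z)|\big\}\,dz\longrightarrow1 .$$
This proves the claim.

We may therefore replace $y+\sigma Z$ by $\sigma Z+a(Z)$, and then apply (a) with bounded convergence. Condition on $\hat Z=Z/|Z|$. This fixes $\omega_\sigma(Z)$, while $T(Z)=|Z|\,T(\hat Z)$ has a conditional density. By the Riemann–Lebesgue lemma, $\sigma T(Z)$ becomes uniform modulo 2. So the conditional law of $\Lambda(\sigma T(Z))$ tends to the uniform law on $[0,1]$. Averaging over $\hat Z$ proves (b). ∎

**Proof of Corollary 3.4.** The map $u\mapsto\lambda_u$ is continuous, and every limit point of the law of $\omega_\sigma(\xi)$ is supported on $\mathcal C$. This proves (a).

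The limit set of a flow line on the sphere is a connected subset of $\mathcal C$, hence a point if $\mathcal C$ is finite. For a Morse function, local minima have open basins, and the other basins are stable manifolds of positive codimension. This proves (b).

For (c), suppose that $\operatorname{Unif}(\Omega)=\int_{\mathcal C}\lambda_u\,m(du)$. Let $g(x)=\operatorname{dist}(x,\partial\Omega)$, and let $V(t)$ be the share of the volume of $\Omega$ where $g\le t$. For $u\in\mathcal C$ and $t\le w_0/2$, the two ends of the chord give
$$\lambda_u(g\le t)\ge2t/w(u).$$
The chord meets a $C^1$ boundary orthogonally, so $\lambda_u(g\le t)/t\to2/w(u)$ as $t\downarrow0$. These ratios are uniformly bounded, because $g$ is concave and has a positive minimum over the midpoints of the chords. Hence $V'(0)=\int 2/w\,dm$, and $V(t)\ge tV'(0)$ for small $t$.

On the other hand, the coarea formula gives
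$$V(t)=\frac1{\operatorname{vol}\Omega}\int_0^t\operatorname{area}\big(\partial\{g\ge s\}\big)\,ds .$$
For $d\ge2$, the surface area of convex bodies is strictly monotone under inclusion. So the integrand is strictly decreasing, and $V(t)<tV'(0)$. This is a contradiction. ∎

**Proof of Theorem 3.5.** Take $x_0=y+\sigma z$, $v=v_{\sigma z}$, $T=T(z)$ and $b_n=-a_n$. Constants may now depend on the bound for $|y|$. Lemma 3.1 gives $|p_n-v(n)|\le C$ for all $n$. The points $y_n=(-1)^nx_n$ satisfy
$$y_n=p_n+a_n,\qquad y_{n+1}=p_n-a_n,\qquad p_n-p_{n+1}=a_n+a_{n+1}. \tag{10}$$
Write $\perp$ for the component orthogonal to $u$, and put
$$\pi_n=\langle p_n,u\rangle,\qquad g_n=h(u)-\langle a_n,u\rangle\ge0,\qquad\kappa_n=|p_n^\perp|^2+g_n .$$

Fix a large $K$, and let $\mathcal I=\{n:K\le\sigma T-n\le K^2\}$. Since $u_z(s)\to u$, we have $\big|v(n)-|v(n)|u\big|\le1$ on $\mathcal I$ for large $\sigma$. With (2), this gives, for $n\in\mathcal I$,
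$$|p_n^\perp|+|y_n^\perp|\le C,\qquad\pi_n\ge w_0K-C,\qquad|p_n|\le C(\sigma T-n).$$
In particular, $p_n/|p_n|$ is within $C/K$ of $u$. As $h=w/2$, local minimality gives $h(p_n)\ge h(u)|p_n|$. By (10),
$$\begin{aligned}\tfrac14\big(|y_n^\perp|^2-|y_{n+1}^\perp|^2\big)&=\langle p_n^\perp,a_n^\perp\rangle=h(p_n)-\pi_n\big(h(u)-g_n\big)\\&\ge h(u)\big(|p_n|-\pi_n\big)+\pi_ng_n\\&\ge\frac{h(u)|p_n^\perp|^2}{2|p_n|}+\pi_ng_n\ \ge\ \frac{\kappa_n}{C(\sigma T-n)}.\end{aligned}$$
The left side telescopes, so $\sum_{n\in\mathcal I}\kappa_n/(\sigma T-n)\le C$. The weights $1/(\sigma T-n)$ sum to $\log K+O(1)$. Hence there are consecutive indices $n,n+1\in\mathcal I$ with
$$\kappa_n+\kappa_{n+1}\le C/\log K.$$

For this $n$, (10) gives
$$a_n+a_{n+1}-w(u)u=p_n^\perp-p_{n+1}^\perp-(g_n+g_{n+1})u=O\big((\log K)^{-1/2}\big).$$
Both $a_n$ and $-a_{n+1}$ lie in $\Omega$. By compactness, $a_n$ is within $\varepsilon(K)$ of an endpoint of a double normal parallel to $u$, where $\varepsilon(K)\to0$ as $K\to\infty$. Thus $y_n=a_n+p_n^\perp+\pi_nu$ is within $\varepsilon(K)+C(\log K)^{-1/2}$ of the line of that double normal.

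By Lemma 2.1, $\mathcal R(y_n)$ is within the same distance of $\mathcal N_u$. Since $\mathcal R$ is odd and $\mathcal N_u$ is symmetric, so is $\mathcal R(x_0)=\pm\mathcal R(y_n)$. Let $K\to\infty$. ∎

## C. Analysis of the Cold Chain

**Proof of Theorem 3.6.** We may assume $\sigma\ge1$. We compare the cold chain with an independence Metropolis sampler through its Poisson equation, in the manner of Mattingly et al. (2010). Put
$$\alpha(x,y)=1\wedge e^{(U(x)-U(y))/\tau_1},\qquad\Phi_f(x,y)=f(x)+\alpha(x,y)\big(f(y)-f(x)\big),$$
and let $Qf(x)=\int\Phi_f(x,y)\,\nu_\sigma(dy)$. The function $\alpha$ is Lipschitz and at least $\varepsilon=e^{-(\max U-\min U)/\tau_1}$. The kernel $Q$ is reversible for $\nu_\sigma^U$, and $Q(x,\cdot)\ge\varepsilon\nu_\sigma$ for every $x$.

Let $\phi$ be 1-Lipschitz with $\nu_\sigma^U(\phi)=0$. The minorization gives $\|Q^k\phi\|_\infty\le(1-\varepsilon)^kD$. So $f=\sum_{k\ge0}Q^k\phi$ satisfies $\|f\|_\infty\le D/\varepsilon$ and $f-Qf=\phi$. The last identity can be written as
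$$f(x)=\frac{\phi(x)+\int\alpha(x,y)f(y)\,\nu_\sigma(dy)}{\int\alpha(x,y)\,\nu_\sigma(dy)}.$$
Thus $f$ and $\Phi_f$ are bounded and Lipschitz, uniformly in $\sigma$ and $\phi$.

Let $(\beta^{(1)},\beta^{(2)})$ be stationary, and let $(X,Y)$ be the pair after the next sampling step. We use three estimates.

- Since $\mathcal R$ is 1-Lipschitz and fixes $\Omega$ pointwise, $\mathbb E|X-\beta^{(1)}|\le C\sqrt\eta$.
- Given the initial pair, $Y=\mathcal R(y+\sigma\xi)$ with $|y|\le C$. Its conditional law is therefore within $C/\sigma$ of $\nu_\sigma$ in total variation.
- The swap probability differs from $\alpha(X,Y)$ by at most $C/\tau_2\le2C/\sigma^2$.

Stationarity now gives
$$\mu(f)=\mathbb E\,\Phi_f(X,Y)+O(\sigma^{-2})=\mu(Qf)+O\big(\sqrt\eta+\sigma^{-1}\big).$$
Hence $|\mu(\phi)|\le C(\sqrt\eta+\sigma^{-1})$, and Kantorovich duality completes the proof. ∎

## D. Details of the Examples

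**Proof of Proposition 4.1.** Here $w(v)=2(\sum_iL_i^2v_i^2)^{1/2}$. After a time change, the flow is $v_i=z_ie^{-L_i^2\theta}$. Its direction tends to $\pm e_1$ whenever $z_1\ne0$, so Theorem 3.3 gives the limit law.

For $x\notin\Omega$, there is a Lagrange multiplier $\gamma>0$ such that
$$(Px)_j=\frac{L_j^2}{L_j^2+\gamma}\,x_j,\qquad(Jx)_j=\frac{L_j^2-\gamma}{L_j^2+\gamma}\,x_j .$$
So no coordinate grows in absolute value. Put $k=L_i^2/L_1^2$ and $t=(L_1^2+L_i^2)/L_1$. Since $|(Px)_1|\le L_1$, we have $\gamma\ge L_1|x_1|-L_1^2$. Thus $\gamma>L_i^2$ whenever $|x_1|>t$.

In that case, for $j\in\{1,i\}$, the reflection multiplies $|x_j|$ by $\exp(-2\operatorname{artanh}(L_j^2/\gamma))$. By convexity, $\operatorname{artanh}(ks)\ge k\operatorname{artanh}s$ for $0\le s<1/k$. Hence $|x_i|/|x_1|^k$ does not increase. At the first iterate whose first coordinate has absolute value at most $t$, the $i$-th coordinate is therefore bounded by $|x_i|(t/|x_1|)^k$, where $x$ is the initial point. It does not grow afterwards. ∎

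**Proof of Proposition 4.2.** On a box, $\mathcal R$ folds each coordinate periodically onto its interval. By the Riemann–Lebesgue lemma, $\mathcal R(\sigma Z)$ becomes uniform for every $Z$ with a density.

For $p=2$, we have $\omega_\sigma(z)=z/|z|$. By Theorem 3.3, the limit is a uniform point on a uniformly chosen diameter, which has the stated density.

For the other $p\in(1,\infty)$, we have $w=2\|\cdot\|_q$ with $1/p+1/q=1$. Almost every $z$ has nonzero coordinates with distinct absolute values. After a time change, $d|v_i|/d\theta=-|v_i|^{q-1}$.

- If $q<2$, then $|v_i|^{2-q}=(|z_i|^{2-q}-(2-q)\theta)_+$. The largest coordinate survives longest, so the final direction is a signed coordinate vector.
- If $q>2$, then $|v_i|^{2-q}=|z_i|^{2-q}+(q-2)\theta$. The direction tends to $\operatorname{sgn}(z)/\sqrt d$.

In both cases the limiting direction minimizes $\|\cdot\|_q$ on the Euclidean sphere. By strict convexity, the only double normal in that direction is the chord through the origin. Theorem 3.5 gives the claim.

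For $p=1$, the flow is $v_i(s)=\operatorname{sgn}(z_i)\min(|z_i|,t(s))$, where $t(0)=\|z\|_\infty$ and $\dot t=-2/\#\{i:|z_i|\ge t\}$. The final direction is again $u=\operatorname{sgn}(z)/\sqrt d$, which minimizes the width. By symmetry, take all signs positive. A double normal with direction $u$ has $a_i\ge0\ge b_i$ and $a_i-b_i=2/d$ in each coordinate. So $\mathcal N_u\subset[-2/d,2/d]^d$, and Theorem 3.5 applies.

Finally, the absolute coordinates of a uniform point of the $\ell_1$ ball have the joint law of $Y_i/S$. Here $Y_1,\dots,Y_{d+1}$ are independent standard exponentials and $S$ is their sum. The share of the volume in the cube is at most $\mathbb P(S>2d)+(1-e^{-4})^d$, which is exponentially small. ∎

**Proof of Proposition 4.3.** Rotate so that a given side has endpoints $(\pm L,H)$, and let $Q=[-L,L]\times[-H,H]$. We claim that the reflection operators of $\Omega$ and $Q$ agree on the cone spanned by this side.

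By symmetry, it suffices to consider $x=sa+te_2$ with $a=(L,H)$ and $s,t\ge0$. The vectors $a$ and $e_2$ are outer normals at $a$ to both bodies. If $s\ge1$, both projections of $x$ equal $a$, and both reflections equal $-((s-2)a+te_2)$. Both operators are odd, so we may reduce $s$ in steps of 2 until $|s|\le1$. The point then lies on the line of a vertical double normal common to both bodies. Lemma 2.1(c) proves the claim.

The vector $\xi$ lies in each of the $2m$ cones with probability $1/(2m)$, and its conditional law has a density. By the box case of Proposition 4.2, the conditional law of $\mathcal R(\sigma\xi)$ tends to $\operatorname{Unif}(Q)$. Averaging over the cones completes the proof. ∎
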